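# HOW MUCH DOES A BINDING SHAPE RESTRICTION NARROW A CONFIDENCE BAND?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horowitz and Lee (2015) impose a shape restriction on a nonparametric regression through difference constraints on a grid and treat those that appear to bind as equalities. This paper determines the resulting gain in precision. We work in the Gaussian model that underlies their asymptotics, with constraints that bind throughout a grid of $J$ points per axis. Consider any finite system of constant-coefficient difference constraints that is unaffected by adding a constant, in any dimension. The variance of the constrained estimator at interior points has the same order as the measure of the set of frequencies lying within $1/J$ of the system's complex zeros. Thus, the gain depends on the differencing scheme and not only on the restriction. For a first-order restriction, every scheme that reports a variance of smaller order than $1/J$ lengthens the intervals that are uniformly valid under its constraints. We also treat the linearized Slutsky inequality with forward differences at a positive Lipschitz demand function. In the interior, the standard error falls like $J^{-3/4}$ and the shortest uniformly valid interval like $J^{-1/4}$. The Horowitz-Lee band whose boundaries obey the restriction gains at most a constant factor.

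## 1. INTRODUCTION

Let $g(x)=E(Y\mid X=x)$, where $X$ has $d$ components, and suppose that economic theory restricts the shape of $g$. Horowitz and Lee (2015), hereafter HL, estimate $g$ on a grid with $J$ points per axis. They express the restriction as inequalities among neighboring grid values and re-estimate with the apparently binding inequalities turned into equalities. They observe that this cannot widen a confidence interval. In their simulations with constant returns to scale, the constrained band is 0.82 times as wide as the unconstrained one. This paper asks what the ratio is in general. Does it tend to zero as the grid is refined, and what determines the rate?

Counting constraints does not answer the question. One difference equation per grid point leaves on the order of $J^{d-1}$ free parameters, which suggests a variance reduction by the factor $1/J$. That is correct for HL's way of differencing the returns-to-scale restriction. With two inputs, however, ordinary forward differences give $J^{-3/2}$ at interior points, and second-order one-sided differences give $J^{-5/4}$. Our main result is a formula that covers every constant-coefficient scheme and every finite system of such schemes.

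The extra precision has a price. We show that, for any first-order scheme, a variance reduction beyond $1/J$ forces uniformly valid intervals to be longer. With forward differences and four or more covariates, such intervals gain only a constant factor, although the reported variance falls like $J^{-(d+1)/2}$. Our results for forward differences allow variable coefficients, so they include the linearization of the Slutsky inequality.

Honest inference under monotonicity and convexity is treated by Dümbgen (2003); Cai, Low, and Xia (2013); and Datta, Mukherjee, and Sen (2024). Freyberger and Reeves (2018) give uniformly valid methods for general shape restrictions. Chen, Chernozhukov, Fernández-Val, Kostyshak, and Luo (2021) enforce shape restrictions on the boundaries of a band. These papers do not study the effect of the differencing scheme. The closest results that we know are in signal processing. Juditsky and Nemirovski (2010) construct linear filters with variance $O(J^{-d})$ for exponential polynomials and for solutions of equations modeled on the discrete Laplace equation. Ostrovskii (2024) treats general one-dimensional recurrences. These are cases in which the exponent of Theorem 4.1 equals $d$. We know of no earlier formula for an arbitrary scheme. For differential equations, Agmon and Hörmander (1976) relate the growth of global solutions to the real zeros of the symbol. On a finite grid, complex zeros matter as well.

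Several ideas in the proofs are borrowed. The upper bound of Theorem 4.1 adapts the commutator argument used for hypoelliptic operators (Hörmander 1983, Section 11.1). Its extension to systems uses projections of a variety, in the spirit of Ji, Kollár, and Shiffman (1992). Theorem 5.1 uses the method of Nash (1958). The reduction of interval length to a modulus of continuity is that of Cai and Low (2004).

Section 2 summarizes how to calculate the gain, and Section 3 describes the model. Section 4 treats constant coefficients. Section 5 treats forward differences with variable coefficients. Section 6 gives examples, and Section 7 concludes. The proofs are in Section 8.

## 2. A GUIDE TO CALCULATING THE GAIN

Suppose that the constraints have constant coefficients.

1. Write each type of binding constraint as $\sum_s a_s g(x+s)=0$, and form the polynomial $\sum_s a_sz^s$.

2. Find the set $V$ of common complex zeros of these polynomials.

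3. Find the measure $M(t)$ of the part of the unit torus within distance $t$ of $V$. Suppose there is one polynomial $P$ and its gradient is nonzero at its zeros on the torus. Then the measure of $\{|P|\le t\}$ can be used instead.

4. The constraints multiply the variance at interior points by a factor of order $M(1/J)$.

5. Use Theorem 4.2 for the width of the band and Theorem 4.3 for the limit on uniformly valid inference.

## 3. THE MODEL AND THE MEASURES OF PRECISION

Index the grid by $\Lambda=\{1,\dots,J\}^d$. Let $r(x)=\min_k\min(x_k,J+1-x_k)$, and call $x$ *interior* if $r(x)\ge J/4$. Let $\|\cdot\|$ denote the Euclidean norm, and fix $\alpha\in(0,1/2)$. The symbols $c$ and $C$ denote positive constants that depend only on $d$, $\alpha$, and the fixed quantities in the assumptions. The notation $a\asymp b$ means $cb\le a\le Cb$. All statements are for sufficiently large $J$.

**Assumption 1:** One observes $\tilde g(x)=g(x)+\sigma_x\varepsilon_x$ for $x\in\Lambda$. The $\varepsilon_x$ are independent $N(0,1)$ variables. The $\sigma_x$ are known and lie in a fixed interval $[\underline\sigma,\bar\sigma]\subset(0,\infty)$.

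This is the limiting model in HL's Theorem 4.1, after rescaling by the rate of the unrestricted estimator. We take it as given. The restriction is $Ag\le0$ for a linear map $A$. An affine restriction is put in this form by subtracting a function at which it binds. A nonlinear restriction is replaced by its linearization, as in HL's Theorem 5.2.

Suppose that all constraints bind, so that $g$ belongs to $\mathcal N=\{u:Au=0\}$. The counterpart of HL's constrained estimator is the least squares projection $\hat g$ of $\tilde g$ on $\mathcal N$ with weights $\sigma_x^{-2}$. Put $Z=\hat g-g$. We consider four measures of precision.

- $v(x)$ is the variance of $Z(x)$.
- $W_J$ is the smallest average width of a band $[\hat g-\zeta_1,\hat g+\zeta_2]$ with nonrandom $\zeta_1,\zeta_2$ and $P(-\zeta_2\le Z\le\zeta_1)\ge1-\alpha$.
- $W_J^*$ is the same minimum when both boundaries must satisfy the restriction, as in HL's program (5.8). Because $A\hat g=0$, the requirement is $A\zeta_1\ge0\ge A\zeta_2$.
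- $L_J(x)$ is the infimum of the expected length at $g=0$ over intervals that cover $g(x)$ with probability at least $1-\alpha$ whenever $Ag\le0$. Every other $g\in\mathcal N$ gives the same value.

The first three measures treat the binding constraints as known. The fourth describes uniformly valid inference based on the grid inequalities. With no constraints, $v(x)\asymp L_J(x)\asymp1$ and $W_J\asymp(\log J)^{1/2}$.

The vector with components $Z(x)/\sigma_x$ is an orthogonal projection of a standard normal vector. Therefore,

$$v(x)\asymp\sup_{u\in\mathcal N\setminus\{0\}}\frac{|u(x)|^2}{\|u\|^2},\qquad \sum_{x\in\Lambda}\frac{v(x)}{\sigma_x^2}=\dim\mathcal N,\qquad \mathrm{Cov}(Z)\preceq\bar\sigma^2I.\tag{3.1}$$

The supremum is unchanged if complex solutions $u$ are allowed.

## 4. CONSTRAINTS WITH CONSTANT COEFFICIENTS

### 4.1 *The Variance and the Width of the Band*

**Assumption 2:** There are fixed, nonzero, real polynomials $P_i(z)=\sum_sa_{is}z^s$ $(i=1,\dots,m)$ in $d$ variables with $P_i(1,\dots,1)=0$. The constraints are $\sum_sa_{is}g(x+s)\le0$, for every $i$ and every $x\in\mathbb Z^d$ such that all the points involved belong to $\Lambda$.

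The condition $P_i(1,\dots,1)=0$ says that adding a constant to $g$ does not affect the constraints. Negative powers of $z$ can be accommodated by multiplying by a monomial.

Let $\mu$ be the uniform probability measure on the torus $\mathbb T^d=\{z\in\mathbb C^d:|z_1|=\dots=|z_d|=1\}$. Define

$$V=\{z\in\mathbb C^d:P_1(z)=\dots=P_m(z)=0\},\qquad \delta(z)=\mathrm{dist}(z,V),$$

and

$$M(t)=\mu\{z\in\mathbb T^d:\delta(z)\le t\}.$$

**Theorem 4.1:** Let Assumptions 1 and 2 hold.

(i) There are a rational $\gamma\in[1,d]$ and an integer $\beta\ge0$ such that $M(t)\asymp t^\gamma[\log(2/t)]^\beta$ for $0<t\le1$. Moreover, $M(t)\le Ct$.

(ii) For every $x\in\Lambda$,

$$cM(1/J)\le v(x)\le CM(1/r(x)).$$

In particular, $v(x)\asymp J^{-\gamma}(\log J)^\beta$ at interior points. ■

The theorem requires no ellipticity or stability of the scheme and no smoothness of $V$. Multiplicities of zeros do not affect the order. The upper bound uses only constraints near $x$, and the lower bound survives the removal of constraints. Consequently, the same order is obtained if the constraints bind only on a cube centered at $x$ whose side is proportional to $J$.

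**Theorem 4.2:** Let Assumptions 1 and 2 hold with $d\ge2$.

(i) If $\gamma<2$, then $W_J\asymp[M(1/J)\log J]^{1/2}$.

(ii) If $m=1$ and $\gamma\ge2$, then $c/J\le W_J\le(\log J)^C/J$.

(iii) If $m=1$ and $\gamma>1$, then $v(x)\ge c$ at $cJ^{d-1}$ or more points with $r(x)\le C$. ■

Thus, a single type of constraint multiplies the average width of the band by $J^{-\min(\gamma,2)/2}$, up to logarithmic factors. Part (iii) reconciles this with the count of free parameters. When $\gamma>1$, most of the total variance is in a layer along the edge of the grid.

### 4.2 *Uniformity*

Call a scheme *first-order* if $m=1$ and $\sum_sa_{1s}s\ne0$. These are the schemes that approximate a nonzero directional derivative, whatever their order of accuracy.

**Theorem 4.3:** Let Assumptions 1 and 2 hold for a first-order scheme. For every $x\in\Lambda$,

$$L_J(x)\ge c\Big[\sum_{j=1}^JjM(1/j)\Big]^{-1/2}.\tag{4.1}$$

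In particular:

(i) $L_J(x)\ge cJ^{-1/2}$ for every such scheme.

(ii) $v(x)^{1/2}L_J(x)\ge c/J$ if $\gamma<2$.

(iii) $L_J(x)\ge c$ if $\gamma>2$. ■

By (ii), a scheme with $\gamma<2$ that reports a standard error below $J^{-1/2}$ pushes uniformly valid intervals above $J^{-1/2}$ by at least the same factor, up to a constant. We do not claim that (4.1) is attained by every scheme. It is attained at interior points by HL's scheme and by forward differences, in every dimension.

## 5. FORWARD DIFFERENCES AND THE SLUTSKY INEQUALITY

Let $e_1,\dots,e_d$ be the coordinate vectors.

**Assumption 3:** $d\ge2$, and

$$(Au)(x)=\sum_{k=1}^da_k(x)u(x+e_k)-u(x),\qquad x\in\{1,\dots,J-1\}^d.$$

The coefficients may depend on $J$. For fixed constants $c_0,C_0>0$,

$$a_k(x)\ge c_0,\qquad\Big|\sum_ka_k(x)-1\Big|\le\frac{C_0}J,\qquad|a_k(x)-a_k(y)|\le\frac{C_0\|x-y\|}J.$$

Returns to scale with forward differences corresponds to $a_k=1/d$. For the Slutsky inequality, let the two coordinates be price and income, with equal grid spacing. Forward differences give

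$$g(x+e_1)-g(x)+g(x)[g(x+e_2)-g(x)]\le0.$$

The derivative of the left-hand side with respect to $g$ in the direction $u$ is

$$u(x+e_1)+g(x)u(x+e_2)-[1+2g(x)-g(x+e_2)]u(x).$$

Divide by the term in brackets. The result satisfies Assumption 3 whenever demand is Lipschitz continuous and bounded away from zero on the square covered by the grid.

**Theorem 5.1:** Let Assumptions 1 and 3 hold, and let $x$ be interior.

(i) $v(x)\asymp J^{-(d+1)/2}$. If $d=2$, then $W_J\asymp J^{-3/4}(\log J)^{1/2}$.

(ii) $L_J(x)\asymp J^{-1/4}$ if $d=2$, $L_J(x)\asymp(\log J)^{-1/2}$ if $d=3$, and $L_J(x)\asymp1$ if $d\ge4$.

(iii) $W_J^*\asymp(\log J)^{1/2}$. ■

By (iii), requiring the boundaries of the band to satisfy the restriction removes all of the gain except a constant factor. The three cases in (ii) correspond to Pólya's theorem. The constraints define a directed random walk, and two independent copies of it meet infinitely often only if $d-1\le2$.

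## 6. EXAMPLES

### 6.1 *Returns to Scale*

In logarithms, non-increasing returns to scale means $\sum_k\partial g/\partial x_k\le1$. Write $z_k=e^{i\xi_k}$ with $|\xi_k|\le\pi$.

HL take differences along the diagonal, so $P=z_1\cdots z_d-1$ and $M(t)\asymp t$. Here $\mathcal N$ consists of the functions that are constant on diagonals. The half-widths $C[v(x)\log J]^{1/2}$ belong to $\mathcal N$, so $W_J^*\asymp W_J$ when $d\ge2$. A function that is monotone along diagonals satisfies $|u(x)|\le CJ^{-1/2}\|u\|$ at interior points. Hence $L_J(x)\asymp J^{-1/2}$ there, by Lemma 8.3 and Theorem 4.3.

Forward differences give $P=\sum_k(z_k-1)$. On the torus, $-\mathrm{Re}\,P\asymp\|\xi\|^2$, and $\mathrm{Im}\,P$ has a nonzero gradient at $\xi=0$. Therefore, $\gamma=1+(d-1)/2$. Second-order one-sided differences give $P=\sum_k(-\frac32+2z_k-\frac12z_k^2)$. Now $-\mathrm{Re}\,P=\sum_k(1-\cos\xi_k)^2\asymp\|\xi\|^4$, so $\gamma=1+(d-1)/4$.

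**Table 1: Order of the Ratio to the Unconstrained Value, $d=2$**

| Scheme | Interior standard error | $W_J$ | $W_J^*$ | Interior $L_J$ |
|---|---|---|---|---|
| Diagonal (HL) | $J^{-1/2}$ | $J^{-1/2}$ | $J^{-1/2}$ | $J^{-1/2}$ |
| Second-order one-sided | $J^{-5/8}$ | $J^{-5/8}$ | not determined | at least $J^{-3/8}$ |
| Forward, including linearized Slutsky | $J^{-3/4}$ | $J^{-3/4}$ | $1$ | $J^{-1/4}$ |

These rates cannot be seen in HL's simulations, where their rule (7.8) gives $J=2$ and a single constraint. Their ratio 0.818 is the average relative standard error, $(2+\sqrt2)/4$, times 0.959. The latter is the ratio of the 95% simultaneous critical values for three and four independent normal variables.

### 6.2 *Other Restrictions*

Complementarity between all pairs of covariates gives the system $(z_k-1)(z_l-1)$, $k<l$. Then $V$ is a union of $d$ lines, and $\gamma=d-1$. Concavity in each covariate gives $(z_k-1)^2$, $k=1,\dots,d$. Then $V$ is a point, and $\gamma=d$.

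Logarithmic factors do occur. If

$$P=z_1-1+(2-z_2-z_2^{-1})(2-z_3-z_3^{-1})/32,$$

then $|P|\asymp|\xi_1|+\xi_2^2\xi_3^2$ on the torus, and the interior variance has order $J^{-3/2}\log J$.

## 7. CONCLUSIONS

In the Gaussian grid model, the variance reduction from binding constant-coefficient constraints is determined by how closely their complex zeros approach the unit torus. Schemes that approximate the same inequality can give different rates. Among first-order schemes, HL's diagonal differences attain the best possible order for uniformly valid intervals. A smaller reported standard error can be obtained only by giving up that order. This matters for the Slutsky inequality, whose direction of differentiation varies with demand and generally is not a direction of the grid.

We have assumed that the grid constraints hold exactly. A function that satisfies a differential equation usually satisfies its difference analog only approximately, and the resulting bias is additional to the effects studied here. Variable coefficients in schemes other than forward differences are not covered.

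## 8. PROOFS OF THEOREMS

### 8.1 *Three Lemmas*

**Lemma 8.1:** Let Assumption 2 hold, and let $\mathcal I$ be the ideal generated by $P_1,\dots,P_m$ in $\mathbb C[z_1,\dots,z_d]$. There are $N$ and $c>0$ with the following property. For every $z\notin V$, some $Q\in\mathcal I$ of degree at most $N$ has no zero within distance $c\delta(z)$ of $z$.

*Proof:* By the Nullstellensatz and finite generation of the radical, there is a $\nu$ such that $Q^\nu\in\mathcal I$ whenever $Q$ vanishes on $V$. So it suffices to find $Q$ vanishing on $V$. By taking products, we may assume that $V$ is irreducible, of dimension $k<d$.

By Hilbert's theorem, the polynomials of degree at most $n$, restricted to $V$, span a space of dimension at most $C_1n^k$ for every $n\ge1$. This bound passes, with the same $C_1$, to translates and linear images of $V$. Translate so that $z=0$.

Suppose that $k\le d-2$. The homogeneous polynomials of degree $n$ form a space of dimension at least $n^{d-1}/(d-1)!$. Therefore, for some $n$ depending only on $C_1$ and $d$, a nonzero homogeneous $H$ of degree $n$ vanishes on $V$. Normalize $H$ so that the maximum of $|H|$ on the unit sphere is 1, attained at $e$. The Lipschitz constant of $H$ on the unit ball is bounded in terms of $n$ and $d$. Hence, for every $w\in V$, the vector $w/\|w\|$ is at distance at least $c$ from all the points $e^{i\theta}e$.

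It follows that the orthogonal projection $\pi$ along $e$ satisfies $\|\pi w\|\ge c\|w\|$ on $V$. Thus, $\pi$ is proper on $V$ and has finite fibers. Its image is an irreducible variety of dimension $k$ in $\mathbb C^{d-1}$, at distance at least $c\delta(0)$ from the origin.

Repeat this step until the image is an irreducible hypersurface in $\mathbb C^{k+1}$. Another dimension count shows that a nonzero polynomial of bounded degree vanishes on the image. So its irreducible defining polynomial has bounded degree. That polynomial has no zero within $c\delta(0)$ of the origin. Compose it with the projections to obtain $Q$. Q.E.D.

**Lemma 8.2:** Fix $\eta>0$. Suppose that $v\ge v_0$ on a set $S\subset\Lambda$ and that $|S|v_0\ge J^\eta$. If $P(Z\le\zeta)\ge1/2$, then $\zeta\ge c(v_0\log J)^{1/2}$ on at least half of $S$. Here $c$ may depend on $\eta$. The same is true with $-Z$ in place of $Z$.

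*Proof:* By (3.1), $\sum_y\mathrm{Cov}[Z(x),Z(y)]^2\le\bar\sigma^2v(x)$. So each $x\in S$ has correlation $1/2$ or more with at most $4\bar\sigma^2/v_0$ points of $S$. Every subset containing half of $S$ therefore contains $n\ge J^\eta/(8\bar\sigma^2)$ points with pairwise correlations below $1/2$.

Let $\epsilon_0,\dots,\epsilon_n$ be independent standard normal variables. By Slepian's inequality, the probability that all $n$ standardized values of $Z$ are at most $\frac12(\log n)^{1/2}$ does not exceed

$$P\Big[\epsilon_0+\max_{1\le j\le n}\epsilon_j\le(\tfrac12\log n)^{1/2}\Big].$$

This tends to zero. Hence, if $c$ is small, $\zeta<c(v_0\log J)^{1/2}$ cannot hold on half of $S$. Q.E.D.

**Lemma 8.3:** Let $\omega(x)=\sup\{|u(x)|:Au\le0,\ \|u\|\le1\}$. Then $L_J(x)\asymp\omega(x)$.

*Proof:* Let $Au\le0$ and $\|u\|\le1$. For a small constant $\epsilon$, the distributions of the data under $g=0$ and $g=\epsilon u$ are within $(1-2\alpha)/2$ in total variation. Under $g=0$, a valid interval then contains both $0$ and $\epsilon u(x)$ with probability at least $(1-2\alpha)/2$. This gives the lower bound.

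Let $\mathbf 1_x$ be the indicator of $x$, and let $\phi_\pm$ be the projection of $\pm\mathbf 1_x$ on the cone $\{u:Au\le0\}$. Then $\|\phi_\pm\|\le\omega(x)$, and $\pm g(x)\le\langle\phi_\pm,g\rangle$ for every $g$ in the cone. Therefore,

$$\big[-\langle\phi_-,\tilde g\rangle-C\omega(x),\ \langle\phi_+,\tilde g\rangle+C\omega(x)\big]$$

is valid for large $C$. Its expected length at $g=0$ is $O[\omega(x)]$. Q.E.D.

### 8.2 *Proof of Theorem 4.1*

*Step 1: The form of $M$.* The sets $\{z\in\mathbb T^d:\delta(z)\le t\}$ form a semialgebraic family. Comte, Lion, and Rolin (2000, Theorem 1) show that the volumes of the members of a globally subanalytic family, when finite, are given by a polynomial in globally subanalytic functions of the parameter and their logarithms. A subanalytic function of one variable has a convergent Puiseux expansion at $0$. Also, $M(t)\ge ct^d$ for $t\le1$, because $(1,\dots,1)\in V$. Hence $M(t)\asymp t^\gamma[\log(2/t)]^\beta$ on $(0,1]$, with $\gamma\le d$ rational and $\beta$ a non-negative integer. It follows that

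$$M(\lambda t)\le C\lambda^dM(t)\qquad(0<t\le1,\ \lambda\ge1).\tag{8.1}$$

*Step 2: The lower bound.* Choose a maximal $(1/J)$-separated set $z_1,\dots,z_n$ in $\{z\in\mathbb T^d:\delta(z)\le1/J\}$. By maximality, $n\ge cJ^dM(1/J)$. Choose $w_j\in V$ within $1/J$ of $z_j$, and define

$$u(y)=\sum_{j=1}^nw_j^{\,y-x}.$$

Then $Au=0$ and $u(x)=n$.

The large sieve inequality states that, for such separated points and any complex numbers $b_j$,

$$\sum_{\|s\|_\infty\le J}\Big|\sum_jb_jz_j^s\Big|^2\le CJ^d\sum_j|b_j|^2.$$

It follows by inserting Fejér weights and applying Schur's test. Write $w_j^s=z_j^s\exp(\theta_j\cdot s)$ with $\|\theta_j\|\le C/J$. Expand the exponential over multi-indices $\kappa$, and apply the inequality to each term. This gives

$$\|u\|\le\sum_\kappa\frac{J^{|\kappa|}}{\kappa!}\Big(\frac CJ\Big)^{|\kappa|}(CJ^dn)^{1/2}\le C(J^dn)^{1/2}.$$

By (3.1), $v(x)\ge cn/J^d\ge cM(1/J)$.

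*Step 3: The upper bound.* Translate $x$ to the origin, and put $r=r(x)$. The bound is trivial for bounded $r$, so let $r$ be large. Take $u\in\mathcal N$. For a function $\psi$ supported in the grid, define

$$F_\psi(z)=\sum_y\psi(y)u(y)z^{-y},\qquad z\in\mathbb T^d.$$

Fix $z\in\mathbb T^d\setminus V$, and let $Q=\sum_sq_sz^s$ be given by Lemma 8.1. The elements of $\mathcal I$ of degree at most $N$ form a finite-dimensional space. So $Q=\sum_iB_iP_i$ with polynomials $B_i$ whose degrees are bounded independently of $z$. Consequently, there is a constant $R$ such that

$$\sum_sq_su(y+s)=0\quad\text{whenever }\|y\|_\infty\le r-R.\tag{8.2}$$

Define $\nabla_k\psi(y)=\psi(y-e_k)-\psi(y)$, so that $\psi(y-s)=\sum_\kappa\binom s\kappa\nabla^\kappa\psi(y)$. Suppose that $\psi$ is supported where (8.2) holds. Multiply (8.2) by $\psi(y)z^{-y}$ and sum over $y$. The result is

$$0=\sum_sq_sz^s\sum_y\psi(y-s)u(y)z^{-y}=\sum_{|\kappa|\le N}\frac{z^\kappa\,\partial^\kappa Q(z)}{\kappa!}F_{\nabla^\kappa\psi}(z).\tag{8.3}$$

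The polynomial $Q$ has no zero within $c\delta(z)$ of $z$. Factoring it along complex lines through $z$ shows that $|Q|\le2^N|Q(z)|$ on that ball. Cauchy's estimates then give $|\partial^\kappa Q(z)|\le C|Q(z)|\delta(z)^{-|\kappa|}$. Dividing (8.3) by $Q(z)$ yields

$$|F_\psi(z)|\le C\sum_{1\le|\kappa|\le N}\delta(z)^{-|\kappa|}|F_{\nabla^\kappa\psi}(z)|.\tag{8.4}$$

Note that $Q$, which depended on $z$, no longer appears.

Now take $\psi(y)=\psi_0(y/r)$, where $\psi_0$ is smooth, is supported in $[-1/2,1/2]^d$, and has $\psi_0(0)=1$. Taking a bounded number of differences enlarges the support by a bounded amount. So (8.4) can be iterated $d+1$ times. Where $r\delta(z)\ge1$, this gives

$$|F_\psi(z)|\le C[r\delta(z)]^{-(d+1)}\sum_{d+1\le|\kappa|\le(d+1)N}r^{|\kappa|}|F_{\nabla^\kappa\psi}(z)|.$$

Because $|\nabla^\kappa\psi|\le Cr^{-|\kappa|}$, Parseval's identity implies that

$$\int(1+r\delta)^{2d+2}|F_\psi|^2\,d\mu\le C\|u\|^2.$$

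Finally, $u(0)=\int F_\psi\,d\mu$. By the Cauchy-Schwarz inequality and (8.1),

$$|u(0)|^2\le C\|u\|^2\sum_{j\ge0}2^{-(2d+2)j}M(2^j/r)\le CM(1/r)\|u\|^2.$$

The upper bound follows from (3.1).

*Step 4: $M(t)\le Ct$.* The constraints generated by $P_1$ are linearly independent, because the lexicographically largest grid points that they involve are distinct. There are at least $J^d-CJ^{d-1}$ of them. So $\dim\mathcal N\le CJ^{d-1}$. Step 2 and (3.1) now give $J^dM(1/J)\le CJ^{d-1}$. Hence $M(t)\le Ct$ and $\gamma\ge1$. Q.E.D.

### 8.3 *Proofs of Theorems 4.2 and 4.3*

*Proof of Theorem 4.2:* By Bonferroni's inequality, $\zeta_1=\zeta_2=C(v\log J)^{1/2}$ is feasible. At most $CJ^{d-1}$ points have any given value of $r(x)$. Therefore,

$$W_J\le C(\log J)^{1/2}J^{-1}\sum_{r=1}^JM(1/r)^{1/2}.$$

This gives the upper bounds in (i) and (ii).

Because $\alpha<1/2$, any feasible half-widths satisfy $\zeta_1,\zeta_2\ge cv^{1/2}\ge0$. If $\gamma<2\le d$, Lemma 8.2 applies with $S=\Lambda$ and $v_0=cM(1/J)$. This gives the lower bound in (i).

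If $m=1$, there are at most $(J-1)J^{d-1}$ constraints, so

$$\sum_xv(x)/\sigma_x^2\ge J^{d-1}.\tag{8.5}$$

Since $v^{1/2}\ge v/\bar\sigma$, the lower bound in (ii) follows.

If also $\gamma>1$, then $\sum_rM(1/r)<\infty$. For a large constant $R$, the points with $r(x)>R$ contribute at most $J^{d-1}/2$ to (8.5). There are at most $CRJ^{d-1}$ other points, and each contributes at most 1. This proves (iii). Q.E.D.

*Proof of Theorem 4.3:* By Lemma 8.3, it suffices to bound $\omega(x)$ from below. If $\gamma=1$, then $M(t)\asymp t$ and the sum in (4.1) has order $J$. In this case, (4.1) follows from $\omega(x)^2\ge cv(x)\ge c/J$. So let $\gamma>1$.

Put $p(\xi)=P_1(e^{i\xi_1},\dots,e^{i\xi_d})$. Relabel the coordinates so that $\sum_sa_{1s}s_1\ne0$. On a small cube $U=[-\epsilon,\epsilon]^d$, we have $|p|\le1$ and $|\partial\,\mathrm{Im}\,p/\partial\xi_1|\ge c$. By the implicit function theorem, we also have $\delta(e^{i\xi})\le C|p(\xi)|$ there. Define

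$$U_j=\{\xi\in U:2^{-j-1}<|p(\xi)|\le2^{-j}\},\qquad j\ge0.$$

Then $U_j$ has measure at most $CM(2^{-j})$, and its sections in the $\xi_1$ direction have length at most $C2^{-j}$.

Let $h(\xi)=\prod_k(1-|\xi_k|/\epsilon)_+$, and define

$$u(y)=-\int_Ue^{iy\cdot\xi}\,\frac{h(\xi)}{p(\xi)}\,d\xi,\qquad y\in\mathbb Z^d.$$

The integral converges absolutely because $\sum_j2^jM(2^{-j})<\infty$. It is real because $p(-\xi)=\overline{p(\xi)}$. The Fourier transform of $h$ is non-negative, so

$$\sum_sa_{1s}u(y+s)=-\int e^{iy\cdot\xi}h(\xi)\,d\xi\le0$$

for every $y$, with strict inequality at $y=0$. In particular, $u(y_0)\ne0$ for some fixed $y_0$. We bound the norm of $u$ on an arbitrary cube of side $J$. Translating $y_0$ to $x$ then gives a lower bound on $\omega(x)$.

Let $u_j$ be the contribution of $U_j$ to $u$. By Parseval's identity,

$$\Big\|\sum_{2^j\le J}u_j\Big\|^2\le C\sum_{2^j\le J}4^jM(2^{-j}).$$

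For $2^j>J$, fix $y_1$. Apply Parseval's identity in the other coordinates and the Cauchy-Schwarz inequality in $\xi_1$. This gives

$$\sum_{y_2,\dots,y_d}|u_j(y)|^2\le C2^{-j}\int_{U_j}|p|^{-2}d\xi\le C2^jM(2^{-j}).$$

So $u_j$ has norm at most $C[J2^jM(2^{-j})]^{1/2}$ on the cube. Because $\gamma>1$, these norms sum over $2^j>J$ to at most $C[J^2M(1/J)]^{1/2}$. Altogether, the squared norm of $u$ on the cube is at most $C\sum_{j\le J}jM(1/j)$. This proves (4.1).

The sum in (4.1) is always $O(J)$. It has order $J^2M(1/J)$ if $\gamma<2$, and it is bounded if $\gamma>2$. Statements (i)-(iii) follow from this and Theorem 4.1. Q.E.D.

### 8.4 *Proof of Theorem 5.1*

Extend the coefficients to $\mathbb Z^d$ by using their values at the nearest point of $\{1,\dots,J-1\}^d$. Put $(Tu)(y)=\sum_ka_k(y)u(y+e_k)$, and call $\lambda(y)=y_1+\dots+y_d$ the *level* of $y$.

Give the step from $y$ to $y+e_k$ the weight $a_k(y)$, and give a path the product of the weights of its steps. Let $G(y,w)$ be the total weight of the paths from $y$ to $w$, with $G(y,y)=1$. For a given $x$, let $p_t$ be the restriction of $G(x,\cdot)$ to level $\lambda(x)+t$. Let $p_t^*$ be the restriction of $G(\cdot,x)$ to level $\lambda(x)-t$.

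**Lemma 8.4:** For $0\le t\le dJ$, the $\ell^2$ operator norm of $T^t$ is at most $C$. Moreover, uniformly in $x$,

$$\|p_t\|_1\asymp\|p_t^*\|_1\asymp1,\qquad\|p_t\|^2\asymp\|p_t^*\|^2\asymp(1+t)^{-(d-1)/2}.$$

*Proof:* The row sums and column sums of $T$ are $1+O(1/J)$. This gives the operator bound and the $\ell^1$ bounds. After reflection, the transpose of $T$ satisfies the same assumptions as $T$. So it suffices to bound $\|p_t^*\|$ from above and $\|p_t\|$ from below.

Write $\bar a=\sum_ka_k$. Then

$$(Tu)(y)^2=\bar a(y)\sum_ka_k(y)u(y+e_k)^2-\sum_{k<l}a_k(y)a_l(y)[u(y+e_k)-u(y+e_l)]^2.$$

Each level is a copy of $\mathbb Z^{d-1}$ generated by the vectors $e_k-e_d$. For $u$ supported on one level, it follows that

$$\|Tu\|^2\le(1+C/J)\|u\|^2-c_0^2\mathcal E(u),$$

where $\mathcal E(u)$ is the sum of squared nearest-neighbor differences on $\mathbb Z^{d-1}$. Nash's inequality states that

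$$\mathcal E(u)\ge c\|u\|^{2+4/(d-1)}\|u\|_1^{-4/(d-1)}.$$

Since $p_{t+1}^*=Tp_t^*$, the sequence $b_t=(1+C/J)^{-t}\|p_t^*\|^2$ satisfies $b_{t+1}\le b_t-cb_t^{1+2/(d-1)}$. Hence $b_t\le C(1+t)^{-(d-1)/2}$.

Up to constant factors, $p_t$ is the distribution at time $t$ of the Markov chain $S_t$ that starts at $x$ and has transition probabilities $a_k/\bar a$. The drift of this chain has Lipschitz constant $O(1/J)$. For an independent copy $S_t'$,

$$E\|S_{t+1}-S_{t+1}'\|^2\le(1+C/J)^2E\|S_t-S_t'\|^2+C.$$

So $E\|S_t-S_t'\|^2\le Ct$. By Chebyshev's inequality, half the mass of $S_t$ lies on at most $C(1+t)^{(d-1)/2}$ points of its level. The lower bound follows from the Cauchy-Schwarz inequality. Q.E.D.

*Proof of (i):* For any $x\in\Lambda$, put $\tau(x)=J-\max_kx_k$. If $u\in\mathcal N$, then $u(x)=\langle p_t,u\rangle$ for $0\le t\le\tau(x)$. Average over $\tau(x)/2\le t\le\tau(x)$. The $p_t$ have disjoint supports, so Lemma 8.4 gives

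$$v(x)\le C[1+\tau(x)]^{-(d+1)/2}.\tag{8.6}$$

For the lower bound, put $t=dJ-\lambda(x)$ and $u(y)=\sum_wG(y,w)p_t(w)$. The restriction of $u$ to $\Lambda$ belongs to $\mathcal N$, and $u(x)=\|p_t\|^2$. On each level that meets $\Lambda$, the norm of $u$ is at most $C\|p_t\|$. Therefore,

$$v(x)\ge c\|p_t\|^2/J\ge cJ^{-(d+1)/2}\quad\text{for every }x\in\Lambda.$$

When $d=2$, the order of $W_J$ follows from Bonferroni's inequality and Lemma 8.2, as in Theorem 4.2.

*Proof of (ii):* Let $\Gamma=\sum_{t=1}^Jt^{-(d-1)/2}$. By Lemma 8.3, it suffices to show that $\omega(x)\asymp\Gamma^{-1/2}$. The function $u=G(\cdot,x)$ satisfies $Au=-\mathbf 1_x\le0$ and $u(x)=1$. Its squared norm on $\Lambda$ is at most $C\Gamma$. This gives the lower bound.

Conversely, let $Au\le0$ and $\|u\|\le1$. Then $u(x)\ge\langle p_t,u\rangle$ for $t\le\tau(x)$. Averaging as in (i) gives $u(x)\ge-CJ^{-(d+1)/4}\ge-C\Gamma^{-1/2}$.

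To bound $u(x)$ from above, put $n=\lfloor J/10\rfloor$. Let $N_l$ be the norm of $u$ on level $\lambda(x)+l$. Choose $s\in\{1,\dots,n\}$ with $N_s\le n^{-1/2}$. Take $y$ in the support of $p_t^*$, where $0\le t\le n$. Iterate $u\ge Tu$ from $y$ up to level $\lambda(x)+s$, stopping any path that reaches $x$. All these paths stay in the grid because $x$ is interior. The result is

$$u(y)\ge G(y,x)u(x)-\sum_{\lambda(w)=\lambda(x)+s}G(y,w)|u(w)|.$$

Multiply by $p_t^*(y)=G(y,x)$, sum over $y$, and use the operator bound in Lemma 8.4. This gives

$$\|p_t^*\|^2u(x)\le\|p_t^*\|\,(N_{-t}+Cn^{-1/2}).$$

Sum over $t$. We have $\sum_{t\le n}\|p_t^*\|^2\asymp\Gamma$ and $\sum_tN_{-t}^2\le1$. The Cauchy-Schwarz inequality therefore yields $u(x)\le C\Gamma^{-1/2}$.

*Proof of (iii):* For suitably large constants $C_1$ and $C_2$, the half-widths

$$\zeta_1(y)=C_2(\log J)^{1/2}e^{C_1\lambda(y)/J},\qquad\zeta_2(y)=C_2(\log J)^{1/2}e^{-C_1\lambda(y)/J}$$

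are feasible. This gives the upper bound.

There are $(J-1)^d$ constraints, so (8.5) holds. The bound (8.6) is summable over the values of $\tau$. The argument for Theorem 4.2(iii) therefore gives $cJ^{d-1}$ points with $\tau\le R$ and $v\ge c$, where $R$ is a constant.

Let $\zeta_1,\zeta_2$ be feasible. By Lemma 8.2, $\zeta_2\ge c(\log J)^{1/2}$ at half of these points. A fixed fraction of those lie in a single hyperplane $\{w:w_k=l\}$ with $J-R\le l\le J$. Discard the points for which some other coordinate equals $J$ or is below $\epsilon J$. If the constant $\epsilon$ is small, there remains a set $S$ of at least $cJ^{d-1}$ points.

Recall that $\zeta_2\ge0$ and $\zeta_2\ge T\zeta_2$ on $\{1,\dots,J-1\}^d$. Iterate this inequality from $y\in\Lambda$, and keep only the paths that first enter the hyperplane at a point of $S$. Before entering it, these paths visit only points at which a constraint is imposed. Thus,

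$$\zeta_2(y)\ge\sum_{w\in S}G(y,w-e_k)\,a_k(w-e_k)\,\zeta_2(w).$$

Every path of at most $\epsilon J/2$ steps that ends at $w-e_k$ lies in $\Lambda$. So the $\ell^1$ bound in Lemma 8.4 gives $\sum_{y\in\Lambda}G(y,w-e_k)\ge cJ$. Summing the displayed inequality over $y$ yields

$$\sum_{y\in\Lambda}\zeta_2(y)\ge cJ\,|S|\,(\log J)^{1/2}\ge cJ^d(\log J)^{1/2}.$$

Because $\zeta_1\ge0$, it follows that $W_J^*\ge c(\log J)^{1/2}$. Q.E.D.
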